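\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\OLS}{\mathsf{OLS}}
\newcommand{\LBP}{\mathsf{A}_{\mathsf{LBP}}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{A Small Committee Can Replace a Foolish Crowd}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, in linear regression with Gaussian data and bounded signal-to-noise ratio, whenever $\OLS$ (the minimum $\ell_2$-norm interpolant) overfits benignly, so does an interpolant that uses only as many features as there are examples. The covariance is arbitrary and unknown, and the target may be dense. The interpolant is computed by a randomly reweighted basis pursuit with no tuning parameters. If the excess risk of $\OLS$ is at most $r\sigma^2$, where $\sigma^2$ is the noise variance and $r\ge 1/n$, then that of the $n$-sparse interpolant is $O(\sigma^2/\log(1/r))$. This rate is optimal. Thus the exponential slowdown that Chatterji and Long exhibited for one family of covariances is the most harm that sparsity can do for any covariance.
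\end{abstract}

\section{Introduction}\label{s:intro}

The minimum $\ell_2$-norm interpolant, $\OLS$, can fit $n$ noisy labels exactly and still predict almost optimally. For Gaussian data it is well understood when this happens \cite{BLLT20,TB23}. Chatterji and Long \cite{CL22} attributed the phenomenon to a \emph{foolish crowd}: a large number of parameters, each of which absorbs a little of the noise. They supported this with a lower bound. Let $\Sigma_{k,\varepsilon}$ be the $p\times p$ diagonal covariance with $k$ entries equal to $1$ and the rest equal to $\varepsilon$. If $k\ll n$ and the signal-to-noise ratio is bounded, an interpolant with $s$ nonzero coefficients has excess risk at least a constant times
\[
\frac{\sigma^2 n}{s\log^2(3p/s)}.
\]
At $s=n$, the least sparsity at which noisy labels can be fit, this allows only logarithmic convergence, on problems where $\OLS$ converges at rate $1/n$.

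That setting is in two ways a friendly one for a sparse interpolant. The members of the crowd are independent and interchangeable, and the target depends on few features. $\OLS$ needs neither property. Its risk does not change when the problem is rotated, whereas sparsity is tied to a basis. One might therefore expect much larger separations for other covariances. This leads to our question.
\begin{quote}
\emph{Is a large crowd ever indispensable? That is, is there a Gaussian problem on which $\OLS$ overfits benignly but no $n$-sparse interpolant does?}
\end{quote}

The obvious ways of producing a sparse model do not settle this. Randomly rounding $\OLS$ to $n$ coordinates destroys interpolation, and adds excess risk of order $\sigma^2$ even for isotropic features. Basis pursuit, the minimum $\ell_1$-norm interpolant \cite{CDS01}, can have diverging risk on problems where $\OLS$ is benign (Theorem~\ref{t:lower}).

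We show that, for bounded signal-to-noise ratio, the answer is no. A single algorithm, which sees only the data, outputs an $n$-sparse interpolant that is benign whenever $\OLS$ is. If $\OLS$ has excess risk at most $r\sigma^2$, with $r\ge1/n$, the algorithm has excess risk $O(\sigma^2/\log(1/r))$ (Theorem~\ref{t:main}). With a budget of $s$ features, for $n\le s\le nr^{-c}$, a variant achieves
\[
O\left(\frac{\sigma^2 n}{s\log(1/r)}\right)
\]
(Theorem~\ref{t:s}). These bounds depend on the covariance only through $r$, and are tight in the worst case. The signal-to-noise ratio may in fact be as large as $r^{-1+c}$ for any fixed $c>0$. When it reaches $1/r$, the answer to the question becomes yes.

The algorithm draws a random shortlist of features, favoring those of high leverage, and lets basis pursuit choose a committee of $n$. Features off the shortlist remain available at a higher price. If $\OLS$ is benign, the shortlisted features are nearly uncorrelated outside a few directions, so they can absorb the noise cheaply. The expensive features supply any part of the signal that the shortlist misses. To show that the optimizer cannot exploit the remaining correlations, we prove that, under pure noise, no normalized design gives the Lasso a larger prediction risk than the orthonormal one (Lemma~\ref{l:slab}). We do not know of an earlier statement of this inequality.

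\paragraph{Additional related work.}
Lower bounds for sparse interpolants with isotropic features go back to Muthukumar et al.\ \cite{MVSS20}. The closest upper bounds concern basis pursuit. Koehler et al.\ \cite{KZSS21} gave sufficient conditions for its consistency, which for $\Sigma_{k,\varepsilon}$ require $p$ to be exponential in $n$. We follow their scheme of combining a bound that holds for all interpolants with a bound on the smallest norm of one. Wang, Donhauser and Yang \cite{WDY22} obtained the rate $\sigma^2/\log(p/n)$ for isotropic features and sparse targets, and Kur and Pathak \cite{KP26} refined it. Su, Li and Liu \cite{SLL26} treat spiked covariances with an isotropic tail. Recent results for minimum $\ell_q$-norm interpolation with $q>1$ \cite{BS26,ALSS26} cover non-Gaussian data, but those interpolants are dense. To our knowledge, no sparse interpolant was known to be benign on the whole class of covariances for which $\OLS$ is, even for the zero target. Our theorems do not subsume \cite{WDY22,KP26}, which give sharp constants and allow targets that $\OLS$ cannot learn.

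The parts of our algorithm have precedents. Sampling columns by leverage is standard in matrix and kernel approximation \cite{DMM08,AM15}, and rescaling by exponential random variables is used in sketching \cite{WZ13}. Elvetun and Nielsen \cite{EN23} weight an $\ell_1$ penalty by square roots of leverage scores to locate sources in inverse problems. Random and data-dependent rescalings of the Lasso appear in \cite{MB10} and \cite{KKMR24}. That correlations can help Lasso prediction was observed in \cite{HL13}.

\section{Preliminaries}\label{s:prelim}

A \emph{Gaussian problem} consists of a sample size $n$, a covariance $\Sigma\in\R^{p\times p}$ of rank at least $n$, a target $\theta^\star\in\R^p$ and a noise level $\sigma>0$. The data are a matrix $X\in\R^{n\times p}$ with independent $\cN(0,\Sigma)$ rows, and $y=X\theta^\star+\xi$, where $\xi\sim\cN(0,\sigma^2I)$ is independent of $X$. The \emph{excess risk} of $\theta$ is
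\[
R(\theta):=\|\Sigma^{1/2}(\theta-\theta^\star)\|^2,
\]
so $R(0)/\sigma^2$ is the signal-to-noise ratio. An \emph{interpolant} is a solution of $X\theta=y$. With $K:=XX^\top$, the $\OLS$ interpolant is $\htheta_{\OLS}:=X^\top K^{-1}y$. We call a problem \emph{$(r,c_1)$-benign} if
\begin{itemize}
\item $\E R(\htheta_{\OLS})\le r\sigma^2$, and
\item $R(0)\le r^{-1+c_1}\sigma^2$.
\end{itemize}

The \emph{leverage} of feature $j$ is $\ell_j:=X_j^\top K^{-1}X_j$, where $X_j$ is the $j$th column of $X$. Let $Z\sim\cN(0,1)$ and $M_t:=1/\Pr(|Z|>t)$. \emph{Leveraged basis pursuit}, $\LBP$, is the following algorithm.
\begin{enumerate}
\item Draw independent standard exponential variables $\zeta_1,\dots,\zeta_p$. Call feature $j$ \emph{eligible} if $\zeta_j\le n^4\ell_j$.
\item For each $t\in\cT:=\{4,5,\dots,4+\lceil\sqrt{\log n}\,\rceil\}$, let $\htheta_t$ minimize
\[
\|\theta\|_{(t)}:=\sum_{j\text{ eligible}}\sqrt{\ell_j}\,\max\Big\{1,\frac{\zeta_j}{M_t\ell_j}\Big\}^{1/4}|\theta_j|
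\]
over interpolants supported on the eligible features.
\item Output the $\htheta_t$ for which $\sqrt{t^2+16}\,\|\htheta_t\|_{(t)}$ is smallest.
\end{enumerate}
Step 2 is a linear program with $n$ equality constraints. We take a basic optimal solution, which has at most $n$ nonzero entries. If the program is infeasible, the algorithm outputs any basic solution of $X\theta=y$. So the output is almost surely an $n$-sparse interpolant.

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $P_A$ for the Euclidean projection onto a closed convex set $A$, and $[z]_+$ for $\max\{z,0\}$. The expression $a=(1\pm\delta)b$ means $|a-b|\le\delta b$. Unsubscripted $C$ and $c$ are positive absolute constants that may change from line to line.

\section{Main results}\label{s:main}

Our first theorem transfers benign overfitting from $\OLS$ to an $n$-sparse interpolant.

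\begin{theorem}\label{t:main}
For every $0<c_1\le1$ there are $c_2,c_3,c_4>0$, depending only on $c_1$, with the following property. If $1/n\le r\le c_2$, then on every $(r,c_1)$-benign Gaussian problem, with probability at least $1-r^{c_3}$, the $n$-sparse interpolant $\htheta$ output by $\LBP$ satisfies
\[
R(\htheta)\le\frac{c_4\,\sigma^2}{\log(1/r)}.
\]
\end{theorem}

Consider any sequence of problems with $n\to\infty$, bounded signal-to-noise ratio, and $\E R(\htheta_{\OLS})/\sigma^2\to0$, however slowly. Taking $c_1=1/2$ and $r=\max\{\E R(\htheta_{\OLS})/\sigma^2,1/n\}$ shows that $R(\htheta)/\sigma^2\to0$ in probability. If $\OLS$ converges at a polynomial rate, then $\LBP$ converges at rate $1/\log n$. There is no restriction on $p$ or on the condition number of $\Sigma$.

A larger committee does proportionally better. For this result the algorithm is told $r$.

\begin{theorem}\label{t:s}
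The constants in Theorem~\ref{t:main} can be chosen so that the following also holds under its assumptions. For every integer $s$ with $n\le s\le nr^{-c_3}$, a randomized algorithm that is given the data and $(s,r,c_1)$ computes, by linear programming, an $s$-sparse interpolant $\htheta$ that with probability at least $1-r^{c_3}$ satisfies
\[
R(\htheta)\le\frac{c_4\,\sigma^2 n}{s\log(1/r)}.
\]
\end{theorem}

The last theorem shows that these rates cannot be improved, that $c_1$ cannot be zero, and that unweighted basis pursuit would not do. Part (a) is a version of the lower bounds in \cite{MVSS20,CL22}. The proofs are in Appendix~\ref{a:lower}.

\begin{theorem}\label{t:lower}
\begin{enumerate}
\item[(a)] For $1/n\le r\le1/3$, there is an $(r,1)$-benign problem on which, for each $n\le s\le n/r$, with probability at least $1-2e^{-cn}$, every $s$-sparse interpolant has $R(\theta)\ge c\sigma^2n/(s\log(1/r))$.
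\item[(b)] For $4/n\le r\le1/3$, there is an $(r,0)$-benign problem on which every $n$-sparse vector has $R(\theta)\ge\sigma^2/4$.
\item[(c)] Let $\theta^\star=0$ and $\Sigma=\Sigma_{k,\varepsilon}$ with $k=n$, $\varepsilon=n^{-4}$ and $p=n^7$. Then $\E R(\htheta_{\OLS})=O(\sigma^2/n^2)$, while basis pursuit has excess risk at least $\sigma^2\sqrt n$ with probability tending to one.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof.main}

Fix a problem that satisfies the hypotheses. We will show that the score in step 3 of $\LBP$ bounds the risk of every interpolant, and that some interpolant has a small score.

Set $\eta:=r^{c_1/6}$ and $k:=\lfloor\eta^2n\rfloor$. Then $r\le\eta^6$, $n\ge\eta^{-6}$ and $\eta^2n\ge n^{2/3}$. By the choice of $c_2$, we may assume that $\eta$ is below any given absolute constant, and hence that $n$ is large.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$. Rescaling $X$ or $y$ only rescales the outputs of $\OLS$ and $\LBP$, so we normalize
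\[
\sigma=1\qquad\text{and}\qquad\sum_{i>k}\lambda_i=n.
\]
Features of variance zero are almost surely ineligible, and we discard them. Let the \emph{head} $H$ be the span of the top $k$ eigenvectors and the \emph{tail} $T$ its orthogonal complement. These need not be coordinate subspaces. Put
\[
\Sigma_H:=\Sigma P_H,\qquad\Sigma_T:=\Sigma P_T,\qquad Q:=\Sigma_H+I,\qquad f:=\Sigma^{1/2}\theta^\star,
\]
and write $X=G\Sigma^{1/2}$, where $G$ has independent $\cN(0,1)$ entries.

The first lemma extracts all that we need from the assumption that $\OLS$ is benign. It uses the leave-one-out technique of \cite{BLLT20,TB23}.

\begin{lemma}\label{l:ols}
We have $\lambda_{k+1}\le32\eta^2$ and $f^\top Q^{-1}f\le C\eta^3$. With probability at least $1-e^{-n}$,
\begin{equation}\label{e:tail}
\|G\Sigma_TG^\top-nI\|_{op}\le C\eta n.
\end{equation}
\end{lemma}
\begin{proof}
In this proof only, use an eigenbasis of $\Sigma$, and let $g_i$ be the columns of $G$. The projection $\Pi:=X^\top K^{-1}X$ has diagonal entries $\Pi_{ii}=\lambda_ig_i^\top K^{-1}g_i$. Changing the sign of one $g_i$ shows that $\E\Pi$ is diagonal. Let $d_i:=\E\Pi_{ii}$. By Jensen's inequality for the first term and Cauchy--Schwarz for the second,
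\begin{equation}\label{e:biasvar}
r\ge\E\|\Sigma^{1/2}(I-\Pi)\theta^\star\|^2+\sum_i\lambda_i^2\,\E\|K^{-1}g_i\|^2
\ge\sum_if_i^2(1-d_i)^2+\frac1n\sum_id_i^2.
\end{equation}

Fix $i\le k+1$. Let $z$ be the unit vector along the component of $g_i$ orthogonal to the other $g_l$ with $l\le k+1$. Then $q:=\ip z{g_i}^2$ is $\chi^2(n-k)$, and $z^\top Kz=\lambda_iq+q'$, where $q'\ge0$ and $\E q'\le n$. With probability at least $1/4$, both $q\ge n/2$ and $q'\le2n$. In that case Cauchy--Schwarz gives
\[
\Pi_{ii}\ge\frac{\lambda_i\ip z{g_i}^2}{z^\top Kz}\ge\frac{\lambda_i}{\lambda_i+4}\ge\frac{\lambda_{k+1}}{\lambda_{k+1}+4}.
\]
Since $k+1\ge\eta^2n$ and $r\le\eta^6$, \eqref{e:biasvar} yields $\lambda_{k+1}/(\lambda_{k+1}+4)\le4\eta^2$. Hence $\lambda_{k+1}\le32\eta^2$.

It follows that $\sum_{i>k}\lambda_i^2\le32\eta^2n$. For a fixed unit vector $z$, \cite[Lemma 1]{LM00} now shows that $\sum_{i>k}\lambda_i\ip z{g_i}^2=(1\pm C\eta)n$ with probability at least $1-2e^{-4n}$. A union bound over a $1/4$-net of size $9^n$ proves \eqref{e:tail}.

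Finally, fix any $i$. With probability at least $1/2$, \eqref{e:tail} holds and $\|g_i\|^2\le2n$. Then $K_{-i}:=K-\lambda_ig_ig_i^\top\succeq(n/2)I$, and the Sherman--Morrison formula gives
\[
1-\Pi_{ii}=\frac1{1+\lambda_ig_i^\top K_{-i}^{-1}g_i}\ge\frac1{1+4\lambda_i}.
\]
So $(Q^{-1})_{ii}\le C(1-d_i)$. By Cauchy--Schwarz and \eqref{e:biasvar},
\[
f^\top Q^{-1}f\le C\sum_if_i^2(1-d_i)\le C\|f\|\sqrt r\le Cr^{c_1/2}=C\eta^3.\qedhere
\]
\end{proof}

The weights used by $\LBP$ depend on the data. We next introduce substitutes that do not.

\begin{definition}\label{d:pop}
Let $a_j$ be the $j$th column of $\Sigma^{1/2}$, and put
\[
\pi_j:=a_j^\top Q^{-1}a_j,\qquad v_j:=\frac{a_j}{\sqrt{\pi_j}},\qquad L_j:=\frac{\zeta_j}{\pi_j},\qquad J(x):=\{j:L_j\le x\}.
\]
Let $V$ be the matrix with columns $v_j$, and let $\bar\pi:=\sum_j\pi_j$. For $\alpha\in\R^p$, put
\[
N_t(\alpha):=\sum_j\omega_j(t)|\alpha_j|,\qquad\text{where }\omega_j(t):=\max\{1,L_j/M_t\}^{1/4}.
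\]
\end{definition}

We identify $\theta$ with the vector $\alpha$ given by $\alpha_j=\sqrt{\pi_j}\,\theta_j$. With $u:=V\alpha-f$, we have $R(\theta)=\|u\|^2$, and $\theta$ is an interpolant exactly when $Gu=\xi$. The $\pi_j$ are the diagonal entries of $\Sigma Q^{-1}$, whose eigenvalues are $\lambda_i/(1+\lambda_i)$ for $i\le k$ and $\lambda_i$ for $i>k$. Together with the definition of $v_j$, this gives
\begin{equation}\label{e:facts}
n\le\bar\pi\le n+k,\qquad\sum_j\pi_j^2\le33\eta^2n,\qquad\sum_j\pi_jv_jv_j^\top=\Sigma,\qquad\|P_Tv_j\|\le\|Q^{-1/2}v_j\|=1.
\end{equation}
The $L_j$ are independent of each other and of the data, and $L_j$ has density at most $\pi_j$.

\begin{lemma}\label{l:leverage}
With probability at least $1-1/n$, every $j\in J(n^3)$ is eligible, and every eligible $j$ has $\ell_j=(1\pm C\eta)\pi_j$. On this event, $\|\theta\|_{(t)}=(1\pm C\eta)N_t(\alpha)$ for all $t$ and all $\theta$ supported on the eligible features.
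\end{lemma}
\begin{proof}
On the event \eqref{e:tail}, $K$ is within a factor $1\pm C\eta$ of $G\Sigma_HG^\top+nI$ in the semidefinite order. We use the identity $z^\top(BB^\top+bI)^{-1}z=\min_w\{\|w\|^2+\|z-Bw\|^2/b\}$ for $b>0$. Since $X_j=Ga_j$, it gives
\[
\ell_j=(1\pm C\eta)\min_w\Big\{\|w\|^2+\frac1n\|G(a_j-\Sigma_H^{1/2}w)\|^2\Big\},\qquad
\pi_j=\min_w\big\{\|w\|^2+\|a_j-\Sigma_H^{1/2}w\|^2\big\}.
\]
Let $\kappa_j$ be the maximum of $|\|Gu\|^2/n-1|$ over unit vectors $u\in H+\spn(a_j)$. Then
\[
(1-C\eta)(1-\kappa_j)\pi_j\le\ell_j\le(1+C\eta)(1+\kappa_j)\pi_j.
\]
The subspace has dimension at most $k+1$. The standard bound on the singular values of a Gaussian matrix \cite[Corollary 5.35]{Ver12} gives $\Pr(\kappa_j>C\eta)\le2e^{-\eta^2n}$ and $\E\kappa_j^2\le C$. The probability that \eqref{e:tail} holds and some $j$ has both $\kappa_j>C\eta$ and $\zeta_j\le n^4\max\{\ell_j,\pi_j\}$ is therefore at most
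\[
\sum_j2n^4\pi_j\,\E\big[(1+\kappa_j)\mathbf 1\{\kappa_j>C\eta\}\big]\le Cn^5e^{-\eta^2n/2}.
\]
So, with probability at least $1-1/n$, we have $\ell_j=(1\pm C\eta)\pi_j$ for every $j$ with $\zeta_j\le n^4\max\{\ell_j,\pi_j\}$. All the claims follow.
\end{proof}

With weights that are independent of the data, we can use Gaussian comparison. Let $g\in\R^p$, $g_0\in\R$ and $g'\in\R^n$ be standard Gaussians, independent of each other and of $\zeta$. Call $u\in\R^p$ \emph{exact} if $Gu=\xi$, and \emph{plausible} if
\[
\ip gu+g_0\ge\|g'\|\sqrt{1+\|u\|^2}.
\]

\begin{lemma}[\cite{Gor88,TOH15}]\label{l:gordon}
Let $U\subseteq\R^p$ be a fixed set.
\begin{enumerate}
\item[(a)] If $U$ is a countable union of compact sets, then
\[
\Pr(U\text{ contains an exact vector})\le2\Pr(U\text{ contains a plausible vector}).
\]
\item[(b)] If $U$ is compact and convex, then
\[
\Pr(U\text{ contains no exact vector})\le2\Pr(U\text{ contains no plausible vector}).
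\]
\end{enumerate}
\end{lemma}

For compact $U$, this is \cite[Theorem 3]{TOH15} applied to $\min_{u\in U}\max_z z^\top(Gu-\xi)$, with $z$ ranging over the unit sphere for (a) and the unit ball for (b). Part (a) extends to countable unions by taking increasing limits. We always apply the lemma conditionally on $\zeta$.

To use part (a), we must bound $\ip g{V\alpha}$ without knowing how the columns of $V$ are correlated. The next lemma does this. It uses a consequence of the Gaussian isoperimetric inequality \cite[Section 1.1]{LT91}: an odd $1$-Lipschitz function $F$ of a standard Gaussian vector has median zero, and so
\begin{equation}\label{e:iso}
\Pr(|F(g)|\ge a)\le\Pr(|Z|\ge a)\qquad\text{for all }a>0.
\end{equation}
Let $\psi(t):=\E[|Z|-t]_+^2$.

\begin{lemma}\label{l:slab}
Let $b_1,\dots,b_m$ be vectors of norm at most $1$ in a Euclidean space, let $t_1,\dots,t_m>0$, and let $\cK:=\{z:|\ip{b_j}z|\le t_j\text{ for all }j\}$. A standard Gaussian vector $g$ in this space satisfies
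\[
\E\dist(g,\cK)^2\le\sum_{j=1}^m\psi(t_j).
\]
\end{lemma}

The vector $g-P_{\cK}g$ is the Lasso fit to the response $g$ with columns $b_j$ and penalties $t_j$. Equality holds when the $b_j$ are orthonormal. The proof begins with the usual computation of the Lasso's degrees of freedom \cite{TT12}.

\begin{proof}
Let $w(x):=x-P_{\cK}x$, which is Lipschitz and is the gradient of $\dist(x,\cK)^2/2$. The points that project into the relative interior of a given face of $\cK$ form a convex set. On that set, $P_{\cK}$ is the projection onto the affine hull of the face. So, for almost every $x$, the divergence of $w$ at $x$ is the codimension of that face. This is at most the number of $j$ with $|\ip{b_j}{P_{\cK}x}|=t_j$.

Let $\cK_j$ be $\cK$ with the $j$th constraint removed. If $|\ip{b_j}{P_{\cK_j}x}|<t_j$, then $P_{\cK_j}x$ lies in $\cK$. It then equals $P_{\cK}x$, and $j$ is not counted. The map $x\mapsto\ip{b_j}{P_{\cK_j}x}$ is odd and $1$-Lipschitz. Gaussian integration by parts and \eqref{e:iso} give, for $a>0$,
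\[
\frac d{da}\E\dist(ag,\cK)^2=2\,\E\ip g{w(ag)}=2a\,\E(\operatorname{div}w)(ag)\le2a\sum_j\Pr(a|Z|\ge t_j).
\]
By the same integration by parts in one dimension, the right side is the derivative of $\sum_j\E[a|Z|-t_j]_+^2$. Both functions vanish at $a=0$, and we integrate up to $a=1$.
\end{proof}

We record some estimates, valid for $t\ge4$ and $a\ge0$, where $\mu_t:=\E[\,|Z|\mid|Z|>t\,]$:
\begin{equation}\label{e:mills}
e^{t^2/2}\le M_t\le e^{3t^2/4},\qquad\psi(t)\le\frac2{t^2M_t},\qquad\psi(t+a)\le e^{-ta-a^2/2}\psi(t),\qquad t\le\mu_t\le t+\frac1t.
\end{equation}
The first follows from the usual Gaussian tail bounds. The others hold because the normal density satisfies $\varphi(z+a)\le e^{-ta-a^2/2}\varphi(z)$ for $z\ge t$. In particular, given $|Z|>t$, the overshoot $|Z|-t$ is stochastically smaller than an exponential variable of rate $t$.

We can now show that the score bounds the risk, for all $t$ at once.

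\begin{lemma}\label{l:certificate}
With probability at least $1-2n^{-1/2}$, the following hold for all $t\in\cT$. First,
\begin{equation}\label{e:slabsum}
\sum_j\psi(t\omega_j(t))\le4n/t^2.
\end{equation}
Second, every interpolant satisfies
\begin{equation}\label{e:certificate}
1+\frac{R(\theta)}2\le(1+C\eta)\,\frac{(t^2+16)\,N_t(\alpha)^2}n.
\end{equation}
\end{lemma}
\begin{proof}
The terms in \eqref{e:slabsum} are independent and lie in $[0,1]$. By \eqref{e:mills} and the substitution $x=M_t(1+a)^4$, the mean of their sum is at most
\[
\bar\pi\int_0^\infty\psi\big(t\max\{1,x/M_t\}^{1/4}\big)\,dx
\le\bar\pi M_t\psi(t)\Big(1+\int_0^\infty4(1+a)^3e^{-16a}\,da\Big)\le\frac{3n}{t^2}.
\]
By Chebyshev's inequality, \eqref{e:slabsum} fails with probability at most $3t^2/n$. The sum of these probabilities over $\cT$ is at most $n^{-1/2}$.

Fix $t$, and fix $\zeta$ satisfying \eqref{e:slabsum}. Let $D:=H+\spn(f)$. Decompose
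\begin{equation}\label{e:decomp}
g=P_Dg+z+w,
\end{equation}
where $z$ is the projection of $P_{D^\perp}g$ onto $\{x\in D^\perp:|\ip{v_j}x|\le t\omega_j(t)\text{ for all }j\}$. Since $D^\perp\subseteq T$, we have $\|P_{D^\perp}v_j\|\le1$. Lemma~\ref{l:slab}, applied in $D^\perp$, gives $\E\|w\|\le2\sqrt n/t$. By Gaussian concentration, except with probability $Ce^{-c\eta^2n}$,
\[
\|w\|\le(2/t+\eta)\sqrt n,\qquad\|P_Dg\|\le3\eta\sqrt n,\qquad|g_0|\le\eta\sqrt n,\qquad\|g'\|\ge(1-\eta)\sqrt n.
\]
As $z\perp f$, we also have $\ip z{V\alpha-f}\le tN_t(\alpha)$ for all $\alpha$. So, whenever $u=V\alpha-f$ is plausible,
\begin{equation}\label{e:uniform}
(1-6\eta)\sqrt{1+\|u\|^2}\le\frac{tN_t(\alpha)}{\sqrt n}+\frac2t\|u\|.
\end{equation}
Apply Lemma~\ref{l:gordon}(a) to the set of vectors $V\alpha-f$ for which $\alpha$ violates \eqref{e:uniform}. Except with probability $Ce^{-c\eta^2n}$, every interpolant satisfies \eqref{e:uniform}. We take a union bound over $\cT$.

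It remains to rearrange. With $R=\|u\|^2$, Cauchy--Schwarz gives
\[
\sqrt{1-8/t^2}\,\sqrt{1+R/2}+\frac2t\sqrt R\le\sqrt{1+R}.
\]
Since $t\ge4$, the first term on the left is at least $\sqrt{1+R}/2$. Thus \eqref{e:uniform} implies
\[
(1-12\eta)\sqrt{1-8/t^2}\,\sqrt{1+R/2}\le tN_t(\alpha)/\sqrt n.
\]
Squaring, and using $t^2/(1-8/t^2)\le t^2+16$, proves \eqref{e:certificate}.
\end{proof}

We turn to constructing an interpolant with a small score, beginning with the signal. A random shortlist can miss a feature that is needed to express $f$. The next lemma shows that prices growing like $L_j^{1/4}$ are low enough for such features to be bought.

\begin{lemma}\label{l:signal}
With probability at least $1-C\sqrt\eta$ over $\zeta$, there is an $\alpha^\circ$ supported on $J(n^3)$ with
\[
\|V\alpha^\circ-f\|\le C\eta\qquad\text{and}\qquad\sum_j\max\{1,L_j\}^{1/4}|\alpha^\circ_j|\le C\eta\sqrt n.
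\]
\end{lemma}
\begin{proof}
Let $\mathcal E:=\{z:z^\top Qz\le1\}$. By \eqref{e:facts}, $|\ip{v_j}z|\le1$ on $\mathcal E$. Put $\tau_0:=\sqrt{\eta/n}$. For $\tau\in[\tau_0,1]$, let $x_\tau:=(\tau/\tau_0)^4\in[1,n^3]$, and define
\[
\Delta(\tau):=\sup\Big\{\sum_j\pi_j\big[|\ip{v_j}z|-\tau\big]_+\ :\ z\in\mathcal E,\ |\ip{v_j}z|\le\tau\text{ for all }j\in J(x_\tau)\Big\}.
\]
Note that $\Delta(\tau)\le\bar\pi$.

To bound $\E\Delta(\tau)$, realize $J(x_\tau)$ as the set of values taken by $m$ independent draws $j_1,\dots,j_m$ from the distribution $(\pi_j/\bar\pi)_j$, where $m$ is Poisson with mean $x_\tau\bar\pi$. For each $z$ in the supremum, the function $j\mapsto[|\ip{v_j}z|-\tau]_+$ vanishes on all the draws. Symmetrization and the contraction inequality \cite{LT91}, with independent random signs $\epsilon_i$, therefore give
\[
\frac m{\bar\pi}\,\E[\Delta(\tau)\mid m]
\le2\,\E\Big[\sup_{z\in\mathcal E}\sum_{i=1}^m\epsilon_i\ip{v_{j_i}}z\ \Big|\ m\Big]
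=2\,\E\Big[\Big\|\sum_{i=1}^m\epsilon_iQ^{-1/2}v_{j_i}\Big\|\ \Big|\ m\Big]\le2\sqrt m.
\]
Since $x_\tau\Delta(\tau)\le m\Delta(\tau)/\bar\pi+|m-x_\tau\bar\pi|$, we obtain $\E\Delta(\tau)\le3\sqrt{\bar\pi/x_\tau}=3\sqrt{\bar\pi}\,\tau_0^2/\tau^2$. Hence $\E\int_{\tau_0}^1\Delta(\tau)\,d\tau\le C\sqrt\eta$. With probability at least $1-C\sqrt\eta$, the integral is at most $1/16$. Assume this from now on.

Let
\[
\Lambda(z):=\max_{j\in J(n^3)}\frac{|\ip{v_j}z|}{\max\{1,L_j\}^{1/4}}.
\]
Suppose that $z^\top Qz=1$ and $\Lambda(z)\le\tau_0$. Then $z$ is admissible in $\Delta(\tau)$ for every $\tau$. For $|a|\le1$ we have $a^2\le2\tau_0^2+4\int_{\tau_0}^1[|a|-\tau]_+\,d\tau$, so
\[
z^\top\Sigma z=\sum_j\pi_j\ip{v_j}z^2\le2\bar\pi\tau_0^2+\frac14\le\frac12.
\]
This forces $\|z\|^2\ge1/2$. By homogeneity, $\sqrt{z^\top Qz}\le\sqrt2\|z\|+\Lambda(z)/\tau_0$ for all $z$. Lemma~\ref{l:ols} now gives
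\[
\ip fz\le C\eta^{3/2}\sqrt{z^\top Qz}\le C\eta\|z\|+C\eta\sqrt n\,\Lambda(z).
\]
The right side is the support function of the sum of two sets: the ball of radius $C\eta$, and $C\eta\sqrt n$ times the convex hull of the vectors $\pm v_j/\max\{1,L_j\}^{1/4}$ for $j\in J(n^3)$. So $f$ belongs to this sum, which is the claim.
\end{proof}

The noise will be absorbed by a shortlist $J(x)$. The tail components of its members are close to orthonormal. For a set $J$ of features, let $V_J$ be the submatrix of $V$ with those columns, and let $\Gamma_J:=V_J^\top P_TV_J$.

\begin{lemma}\label{l:gram}
For every $x\ge1$,
\[
\big|\E|J(x)|-xn\big|\le Cx^2\eta^2n\qquad\text{and}\qquad\E\|\Gamma_{J(x)}-I\|_F^2\le Cx^2\eta^2n.
\]
\end{lemma}
\begin{proof}
Features belong to $J(x)$ independently, with probabilities between $x\pi_j-x^2\pi_j^2/2$ and $x\pi_j$. The first claim follows from \eqref{e:facts}. Treating diagonal and off-diagonal entries separately, the second expectation is at most
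\[
x\sum_j\pi_j(1-\|P_Tv_j\|^2)+x^2\sum_{j,l}\pi_j\pi_l\ip{P_Tv_j}{P_Tv_l}^2=x(\bar\pi-n)+x^2\tr(\Sigma_T^2)\le33x^2\eta^2n.\qedhere
\]
\end{proof}

Let $t_*$ be the largest integer with $M_{t_*}\le\eta^{-1/4}$, and abbreviate $\delta:=1/M_{t_*}$ and $\mu:=\mu_{t_*}$. By \eqref{e:mills}, $t_*\in\cT$ and
\begin{equation}\label{e:params}
t_*^2\ge\frac{c_1}{30}\log\frac1r,\qquad\delta\le\min\{r^{c_1/60},\,t_*^{-4}\},\qquad\eta\le\delta^4,\qquad n\ge\delta^{-24}.
\end{equation}
The next lemma spreads the noise evenly over about $h$ shortlisted features. Theorem~\ref{t:main} needs only $h=n$, and Theorem~\ref{t:s} uses larger $h$. Define
\[
\rho_h(\alpha):=\max\{\|\alpha\|_1,\,h\|\alpha\|_\infty\}\qquad\text{and}\qquad B_h:=\sqrt{\frac n{\mu^2-n/h}}.
\]

\begin{lemma}\label{l:exists}
Let $n\le h\le n/\sqrt\delta$. With probability at least $1-C\delta$, there is an interpolant $\alpha=\alpha'+\alpha''$ with $\alpha'$ supported on $J\big((1-\delta)h/(\delta n)\big)$, $\alpha''$ supported on $J(n^3)$, and
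\[
\rho_h(\alpha')\le(1+C\delta)B_h,\qquad N_{t_*}(\alpha'')\le C\delta B_h.
\]
\end{lemma}
\begin{proof}
Given $\zeta$, the vectors $V(\alpha'+\alpha'')-f$ obtained from pairs with these supports and bounds form a compact convex set. By Lemma~\ref{l:gordon}(b), it suffices to find a plausible vector in this set, with probability at least $1-C\delta$ over $(\zeta,g,g_0,g')$.

Put $x:=(1-\delta)h/(\delta n)\le\delta^{-2}$ and $J:=J(x)$. Let $P$ be the orthogonal projection of $\R^J$ onto the kernel of $P_HV_J$, so that $I-P$ has rank at most $k$. The matrix $V_JP$ has Gram matrix $P\Gamma_JP$. Let $S$ be its positive semidefinite square root. Then
\[
\|S-I\|_F\le\|S^2-I\|_F\le\|\Gamma_J-I\|_F+\sqrt k.
\]
By Lemma~\ref{l:gram} and \eqref{e:params},
\[
\E\|S-I\|_F^2\le C\delta^4n\qquad\text{and}\qquad\E|J|=(1\pm C\delta)h/\delta.
\]

Given $\zeta$, the vector $(V_JP)^\top g$ is $\cN(0,S^2)$. Enlarging the probability space, we can write it as $S\gamma$ with $\gamma\sim\cN(0,I_J)$ given $\zeta$. Define $\phi_j:=\sign(\gamma_j)\mathbf 1\{|\gamma_j|>t_*\}$ for $j\in J$. Then $\E[\phi\phi^\top\mid\zeta]=\delta I$.

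Unconditionally, $\|\phi\|_1=\|\phi\|^2$ and $\ip\gamma\phi/\mu$ are sums of independent terms, one for each feature. Each sum has mean $(1\pm C\delta)h$ and variance at most $Ch$. Moreover,
\[
\E\|(S-I)\phi\|^2\le C\delta^5n,\qquad\E\|\gamma\|^2\le2h/\delta,\qquad\E\|(I-P)\phi\|^2\le\delta k.
\]
Since $\omega_j(t_*)\le(h/n)^{1/4}$ on $J$, Cauchy--Schwarz gives
\[
\E|\ip\gamma{(S-I)\phi}|\le C\delta^2h,\qquad\E N_{t_*}((I-P)\phi)\le(h/n)^{1/4}\sqrt{2hk}\le2\eta h.
\]
Let $u_0:=V_JP\phi$, so that $\ip g{u_0}=\ip\gamma{S\phi}$ and $\|u_0\|=\|S\phi\|$. By the inequalities of Chebyshev and Markov, with probability at least $1-C\delta$,
\begin{equation}\label{e:phi}
\begin{gathered}
\ip g{u_0}\ge(1-C\delta)\mu h,\qquad\|u_0\|\le(1+C\delta)\sqrt h,\\
\|\phi\|_1\le(1+C\delta)h,\qquad N_{t_*}((I-P)\phi)\le\delta h.
\end{gathered}
\end{equation}
With probability at least $1-C\delta$, the vector $\alpha^\circ$ of Lemma~\ref{l:signal}, chosen as a function of $\zeta$, exists and
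\[
|\ip g{V\alpha^\circ-f}+g_0|\le\delta\sqrt n,\qquad\|g'\|\le(1+\delta)\sqrt n.
\]

Let $B:=(1+A\delta)B_h$, for an absolute constant $A$ to be chosen, and set
\[
\alpha':=\frac Bh\phi,\qquad\alpha'':=\alpha^\circ-\frac Bh(I-P)\phi.
\]
These have the required supports. They satisfy the required bounds by \eqref{e:phi}, Lemma~\ref{l:signal}, and $\eta\sqrt n\le\eta\mu B_h\le\delta B_h$. The corresponding vector is $u=(B/h)u_0+(V\alpha^\circ-f)$. The definition of $B_h$ gives $\mu B_h=\sqrt{n(1+B_h^2/h)}$ and $B_h^2/h\le1/15$. Therefore
\begin{align*}
\ip gu+g_0&\ge(1-C\delta)(1+A\delta)\,\mu B_h,\\
\|g'\|\sqrt{1+\|u\|^2}&\le(1+C\delta)\sqrt{n(1+B^2/h)}\le(1+C\delta)(1+A\delta/2)\,\mu B_h,
\end{align*}
where $C$ does not depend on $A$. For $A$ large enough, and then $\delta$ small enough, $u$ is plausible.
\end{proof}

Combining Lemmas~\ref{l:certificate} and \ref{l:exists} gives the theorem.

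\begin{proof}[Proof of Theorem~\ref{t:main}]
With probability at least $1-C\delta$, the conclusions of Lemmas~\ref{l:leverage}, \ref{l:certificate} and \ref{l:exists} all hold, the last with $h=n$. The interpolant from Lemma~\ref{l:exists} is supported on eligible features, and $\omega_j(t_*)=1$ on the support of $\alpha'$. Since $\mu\ge t_*$,
\[
\|\htheta_{t_*}\|_{(t_*)}\le(1+C\delta)B_n\le(1+C\delta)\sqrt{\frac n{t_*^2-1}}.
\]
Let $t$ be the value selected in step 3. By \eqref{e:certificate}, Lemma~\ref{l:leverage} and the selection rule,
\[
1+\frac{R(\htheta_t)}2\le(1+C\eta)\frac{(t^2+16)\|\htheta_t\|_{(t)}^2}n\le(1+C\delta)\,\frac{t_*^2+16}{t_*^2-1}.
\]
By \eqref{e:params}, $R(\htheta_t)\le C/t_*^2\le C/(c_1\log(1/r))$. With $c_3:=c_1/120$, the failure probability $C\delta$ is at most $r^{c_3}$ once $c_2$ is small enough.
\end{proof}

\section{Proof of Theorem~\ref{t:s}}\label{s:proof.s}

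We keep the notation and normalization of Section~\ref{s:proof.main}, and write $t=t_*$. This value can be computed from $r$ and $c_1$. If $s\le2n$, we run $\LBP$ and apply Theorem~\ref{t:main}. Otherwise let $h:=s-n-1$. Since $c_3=c_1/120$, \eqref{e:params} gives $n\le h\le n/\sqrt\delta$.

The algorithm draws $\zeta$ as before and forms the shortlist $\widehat J:=\{j:\zeta_j\le h\ell_j/(\delta n)\}$. It solves
\begin{equation}\label{e:lp}
\text{minimize}\quad\rho_h\big((\sqrt{\ell_j}\,\theta'_j)_j\big)+2\|\theta''\|_{(t)}\quad\text{subject to}\quad X(\theta'+\theta'')=y,
\end{equation}
over $\theta'$ supported on $\widehat J$ and $\theta''$ supported on the eligible features. It outputs $\htheta=\theta'+\theta''$ for the solution described in the next lemma. If \eqref{e:lp} is infeasible, it outputs any basic solution of $X\theta=y$.

\begin{lemma}\label{l:sparse}
If \eqref{e:lp} is feasible, linear programming finds an optimal solution with $\theta'+\theta''$ $s$-sparse.
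\end{lemma}
\begin{proof}
Take any optimal solution, and fix the value $\rho$ of its first term and the signs of its variables. What remains is a linear program in the absolute values. Its constraints are the $n$ equations, the inequality $\sum_j\sqrt{\ell_j}|\theta'_j|\le\rho$, nonnegativity, and the upper bounds $\sqrt{\ell_j}|\theta'_j|\le\rho/h$. At an optimal vertex, at most $n+1$ variables lie strictly between their bounds. At most $h$ variables are nonzero and at their upper bounds.
\end{proof}

We need a counterpart of Lemma~\ref{l:certificate} for the new objective, this time with no loss of order $1/t^2$. Let $J^+:=J\big((1+\delta)h/(\delta n)\big)$.

\begin{lemma}\label{l:certificate.s}
With probability at least $1-C\delta$, every interpolant $\alpha=\alpha'+\alpha''$ with $\alpha'$ supported on $J^+$ satisfies
\begin{equation}\label{e:certificate.s}
\sqrt{n(1+R(\theta))}\le(1+C\delta)\,\mu\,\big(\rho_h(\alpha')+2N_t(\alpha'')\big).
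\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:gram} with the inequalities of Chebyshev and Markov. With probability at least $1-C\delta$ over $\zeta$, we have $|J^+|\le(1+C\delta)h/\delta$ and $\|\Gamma_{J^+}\|_{op}\le\sqrt n$, and \eqref{e:slabsum} holds. Fix such a $\zeta$.

Decompose $g$ as in \eqref{e:decomp}, but with the thresholds $2t\omega_j(t)$. By \eqref{e:mills}, $\psi(2a)\le e^{-3t^2/2}\psi(a)\le\delta^2\psi(a)$ for $a\ge t$. So Lemma~\ref{l:slab} and \eqref{e:slabsum} give $\E\|w\|\le\delta\sqrt n$. Let
\[
W:=\sum_{j\in J^+}\big[|\ip{v_j}z|-t\big]_+.
\]
For $u=V(\alpha'+\alpha'')-f$,
\[
\ip zu\le t\|\alpha'\|_1+W\|\alpha'\|_\infty+2tN_t(\alpha'')\le(t+W/h)\big(\rho_h(\alpha')+2N_t(\alpha'')\big).
\]

The vector $z$ lies in $T$ and is an odd $1$-Lipschitz function of $g$. So \eqref{e:iso} applies to each $\ip{v_j}z$, and
\[
\E W\le|J^+|\,\delta(\mu-t)\le(1+C\delta)h(\mu-t).
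\]
Also, $W$ is a Lipschitz function of $g$, with squared constant at most $|J^+|\,\|\Gamma_{J^+}\|_{op}\le2h\sqrt n/\delta$. By the Gaussian Poincar\'e inequality and \eqref{e:params}, $\Pr(W>\E W+\delta h)\le2\delta^{-3}n^{-1/2}\le\delta$.

Hence, with probability at least $1-C\delta$,
\[
t+W/h\le(1+C\delta)\mu,\qquad\|w\|+\|P_Dg\|+|g_0|\le C\delta\sqrt n,\qquad\|g'\|\ge(1-\delta)\sqrt n.
\]
On this event, \eqref{e:certificate.s} holds for every pair $(\alpha',\alpha'')$ whose $u$ is plausible. Lemma~\ref{l:gordon}(a), applied to the vectors $u$ of the pairs that violate \eqref{e:certificate.s}, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:s}]
With probability at least $1-C\delta$, the conclusions of Lemmas~\ref{l:leverage}, \ref{l:exists} and \ref{l:certificate.s} hold. Since $\eta\le\delta^4$, Lemma~\ref{l:leverage} gives
\[
J\big((1-\delta)h/(\delta n)\big)\subseteq\widehat J\subseteq J^+,
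\]
and shows that the objective of \eqref{e:lp} equals $(1\pm C\eta)(\rho_h(\alpha')+2N_t(\alpha''))$. By Lemma~\ref{l:exists}, the optimal value is at most $(1+C\delta)B_h$. By Lemma~\ref{l:certificate.s},
\[
1+R(\htheta)\le(1+C\delta)\frac{\mu^2B_h^2}n=(1+C\delta)\Big(1+\frac n{h\mu^2-n}\Big).
\]
Now $\mu\ge t$ and $h\ge s/3$. Also $\delta\le n/(ht^2)$, because $\sqrt\delta\le n/h$ and $\sqrt\delta\le1/t^2$. So $R(\htheta)\le Cn/(st^2)$, and \eqref{e:params} gives the stated bound.
\end{proof}

\section{Discussion}\label{s:discussion}

For Gaussian data with bounded signal-to-noise ratio, a large crowd can make benign overfitting faster, but is never needed for it to occur. Over all problems on which $\OLS$ has excess risk at most $r\sigma^2$, for small $r\ge1/n$, the worst-case excess risk of the best $s$-sparse interpolant is of order $\sigma^2n/(s\log(1/r))$ when $n\le s\le nr^{-c_3}$. Up to constants, isotropic features with a zero target are already the hardest case.

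We have not optimized the constants, and $c_3$ is small. For $s$ between $nr^{-c_3}$ and $n/r$, we do not determine the worst-case rate. The isotropic example suggests $\sigma^2n/(s\log(2+n/(rs)))$.

Our proofs use Gaussianity in an essential way, and Barzilai and Shamir \cite{BS26} show that basis pursuit can fail for exponentially many Rademacher features. Since $\LBP$ only considers polynomially many features in expectation, it would be interesting to know whether it remains benign for such distributions.

\appendix

\section{Proof of Theorem~\ref{t:lower}}\label{a:lower}

Take $\sigma=1$. We use two standard facts about an $n\times n$ Wishart matrix $W$ with identity scale and $q$ degrees of freedom. First, $\E W^{-1}=I/(q-n-1)$ for $q>n+1$. Second, for fixed $n$, both $W/q$ and its inverse converge to $I$ in every $L^m$, $m<\infty$, as $q\to\infty$.

\textbf{Part (a).}
Let $\Sigma=I_p$ with $p=n+1+\lceil n/r\rceil$, and let $\theta^\star=0$. Then $\E R(\htheta_{\OLS})=n/(p-n-1)\le r$. The vector $g:=X^\top\xi/\|\xi\|$ is standard Gaussian. An $s$-sparse interpolant satisfies
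\[
\|\xi\|=\ip g\theta\le\|\theta\|\max_{|S|=s}\|g_S\|.
\]
The bound $\Pr(\chi^2(s)\ge2s+3x)\le e^{-x}$ and a union bound over $S$ give $\max_S\|g_S\|^2\le Cs\log(ep/s)\le Cs\log(1/r)$ with probability at least $1-e^{-s}$. Also $\|\xi\|^2\ge n/2$ with probability at least $1-e^{-cn}$. Since $R(\theta)=\|\theta\|^2$, the claim follows.

\textbf{Part (b).}
The hypothesis implies $n\ge12$. Let $\Sigma=\mathbf 1\mathbf 1^\top+aI_p$ with $a=rn/2$. Let $\theta^\star=b\mathbf 1/p$, with $b>0$ chosen so that $R(0)=b^2(1+a/p)=1/r$. We will take $p$ large, with $n$ and $r$ fixed.

Suppose that $\theta$ is supported on a set $S$ of size $n$ and that its entries sum to $m$. Then
\[
R(\theta)\ge(m-b)^2+a\sum_{j\in S}\Big(\theta_j-\frac bp\Big)^2\ge(m-b)^2+\frac r2\Big(m-\frac{nb}p\Big)^2\ge\frac r{2+r}\,b^2\Big(1-\frac np\Big)^2.
\]
The right side tends to $1/(2+r)>1/4$ as $p\to\infty$.

To analyze $\OLS$, write $K=(p+a)g_1g_1^\top+aW$. Here $g_1\sim\cN(0,I_n)$ corresponds to the top eigenvector of $\Sigma$, and $W$ is an independent Wishart matrix with $p-1$ degrees of freedom. The labels are $y=g_1/\sqrt r+\xi$. The directions orthogonal to $\mathbf 1$ contribute at most $a\|\htheta_{\OLS}\|^2\le y^\top W^{-1}y$ to the risk, and the mean of this tends to zero.

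Let $A:=(p+a)(aW)^{-1}$. By the Sherman--Morrison formula, the component of $\Sigma^{1/2}(\htheta_{\OLS}-\theta^\star)$ along the top eigenvector is
\[
\frac{g_1^\top A\xi-1/\sqrt r}{1+g_1^\top Ag_1}.
\]
Its second moment is at most
\[
\E\big[\|A\|_{op}^2\|A^{-1}\|_{op}^2\big]\,\E\|g_1\|^{-2}+\frac1r\,\E\|A^{-1}\|_{op}^2\,\E\|g_1\|^{-4}
\ \longrightarrow\ \frac1{n-2}+\frac{rn^2}{4(n-2)(n-4)}\le\frac{3r}4.
\]
So the problem is $(r,0)$-benign for large $p$.

\textbf{Part (c).}
Let $X_H$ consist of the first $n$ columns of $X$, and $X_T$ of the others. Since $\Sigma\preceq I$,
\[
\E R(\htheta_{\OLS})\le\E\tr K^{-1}\le\E\tr(X_TX_T^\top)^{-1}=\frac n{\varepsilon(p-2n-1)}=O(n^{-2}).
\]
Let $\theta:=(X_H^{-1}\xi,0)$ and $\nu:=X_H^{-\top}\sign(X_H^{-1}\xi)$. With probability tending to one, $\|X_H^{-1}\|_{op}\le n$ \cite{Ede88}, so that $\|\nu\|\le n^{3/2}$. Since $\nu$ is independent of $X_T$, with probability tending to one,
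\[
\|X_T^\top\nu\|_\infty\le C\sqrt{\varepsilon\log p}\;n^{3/2}<1.
\]
On this event, any other interpolant $\tilde\theta$ has a nonzero entry outside the first $n$, and so
\[
\|\tilde\theta\|_1>\ip{X^\top\nu}{\tilde\theta}=\ip\nu\xi=\|\theta\|_1.
\]
Thus basis pursuit outputs $\theta$. Its excess risk $\xi^\top(X_HX_H^\top)^{-1}\xi$ is distributed as the ratio of independent $\chi^2(n)$ and $\chi^2(1)$ variables. This ratio exceeds $\sqrt n$ with probability tending to one. \qed

\end{document}
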